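\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\PR}{\mathrm{PR}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of posterior consistency for variable selection with conjugate priors in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic requirement of Bayesian variable selection is that the posterior probability of the true model tend to one. Filippozzi, Urteaga and Agostinelli state such a theorem for high-dimensional Generalized Linear Models with conjugate priors. Their argument uses uniform bounds on maximum likelihood estimators, Laplace approximations and a Hanson--Wright inequality.

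We give a short proof that needs none of these tools. It rests on convexity and on the fact that a likelihood ratio has mean one. We also show that the theorem is false as printed, so what we prove is a corrected statement. It has a condition on the hyperparameters and one more inequality between the growth rates, and the convergence is in probability. Counterexamples show that none of the three changes can be omitted. Almost sure convergence is recovered for a fixed parameter and nested designs of moderately growing dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Bayesian procedure for choosing the covariates of a Generalized Linear Model (GLM) is consistent if its posterior concentrates on the covariates that generated the data. \citet{FUA}, hereafter FUA, combine the conjugate prior of \citet{CI} with Beta--Bernoulli inclusion indicators. Their main result, Theorem~1, asserts almost sure consistency under four conditions, C1--C4. These allow the number $p$ of covariates to grow exponentially in a power of the sample size $n$.

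Their argument has three layers: ($i$) locating the maximum likelihood estimators of all candidate models; ($ii$) approximating the marginal likelihoods and the normalizing constants of the priors; and ($iii$) bounding the tails of the resulting quadratic forms.

In this work we replace these layers by a first-moment calculation. The Bayes factor of an over-fitted model is bounded by an integral of likelihood ratios at \emph{non-random} parameters, one for each value of the superfluous coefficients. The expectation of that integral is the volume of a small ball. Models that omit a true covariate are all handled by one convexity inequality.

The printed theorem is false, so it must be amended before it can be proved. The paper provides the following.
\begin{enumerate}
\item \textbf{An elementary proof of the corrected theorem.} Theorem~\ref{thm:main} gives consistency in probability, with a rate. The true model may grow with $n$, and $p$ may be exponentially large. The tools are Taylor's formula, Fubini's theorem and the inequalities of Jensen, Markov and Chernoff.
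\item \textbf{The range of rates in which the theorem holds.} For admissible hyperparameters, C1--C4 give consistency if one further inequality holds (Corollary~\ref{cor:rates}). When $p$ is exponentially large, that inequality is also necessary (Proposition~\ref{prop:sharp}). It is automatic for the tail indices $\varpi\in(1/2,1]$, which include those that FUA present as new.
\item \textbf{The mode of convergence.} Almost sure convergence can fail even under the amended conditions (Example~\ref{ex:as}). Theorem~\ref{thm:as} recovers it for nested designs.
\end{enumerate}

Section~\ref{sec:background} discusses earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:consistency} states the results and Section~\ref{sec:examples} gives the counterexamples. The proofs are in the Supplementary Material, where Section~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main}.

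\section{Background}
\label{sec:background}

Selection consistency in high-dimensional GLMs is usually derived from a quadratic approximation of the log-likelihood that holds uniformly over models. \citet{BDT} prove a uniform Laplace approximation, and FUA adapt the argument of \citet{NSH}. \citet{LCM} obtain sharper approximations for a fractional posterior with a data-dependent prior. The closest recent result is that of \citet{LL}, who treat ordinary posteriors with product slabs. They enclose each marginal likelihood between two Gaussian integrals and take fractional moments of the posterior odds.

The last two papers allow weaker signals than we do. However, their priors penalize each added covariate by a power of $p$ beyond what is needed to offset the number of models. Here the inclusion odds are of order $1/p$, which leaves no such margin, and the prior on the coefficients is not a product. Their theorems therefore do not apply.

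Several of our ingredients are borrowed. Bounding an integrated likelihood ratio by Fubini's theorem goes back to \citet{Schwartz}, and \citet{GLV} control Bayes factors by the prior mass of small balls. \citet{Rossell} sums expected posterior probabilities over models. The change of variables around a least favourable submodel comes from semiparametric theory \citep{BK}. The use of concavity away from the true parameter is standard and appears in \citet{BDT} and FUA. Proposition~\ref{prop:sharp} uses the second-moment method of sparse detection \citep{ITV}. Our contribution is to take the first moment along the least favourable submodel, so that the integral over the true coefficients cancels without being approximated.

\section{The selection model}
\label{sec:model}

The design $X\in\R^{n\times p}$ is non-random, with rows $x_i^\top$ and $p\ge2$. The responses are independent, with densities
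\[
\exp\{(y_i\theta_i-b(\theta_i))/A(\tau)+c(y_i,\tau)\},\qquad \theta_i=x_i^\top\beta^* .
\]
We set $b=+\infty$ outside the natural parameter space. As in the proof of FUA, $\tau$ is known. Their prior has hyperparameters $a_0>0$ and $\xi_0\in\R^n$. After dividing $y$, $b$ and $\xi_0$ by $A(\tau)$, the dispersion is one. We write $\xi$ for the rescaled $\xi_0$ and put $a=a_0\tau A(\tau)$.

A model is a set $k\subset\{1,\dots,p\}$, and $\R^k$ is the space of vectors supported on $k$. The true model $t$ is the support of $\beta^*$, with $s=|t|$ and $\bmin=\min_{j\in t}|\beta_j^*|$. Following FUA, we consider models of size at most $m$, where $m\ge\max(s,1)$. Each carries the conjugate prior density, assumed proper,
\[
\pi_k(\beta)\propto e^{aq(\beta)}\quad(\beta\in\R^k),\qquad q(\beta)=\xi^\top X\beta-\sum_i b(x_i^\top\beta).
\]
The $\mathrm{Beta}(\alpha/p,1)$--Bernoulli prior, with $\alpha$ fixed, gives each covariate inclusion odds $\alpha/p$. Let $L(h)$ be the likelihood ratio of $\beta^*+h$ to $\beta^*$. Once the inactive coefficients are integrated out, the posterior of the indicators is
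\begin{equation}
\label{eq:post}
\Pi(k\mid y)\propto(\alpha/p)^{|k|}\int_{\R^k}L(\beta-\beta^*)\,\pi_k(\beta)\,d\beta,\qquad |k|\le m .
\end{equation}
The quantities $p,m,X,\beta^*,a,\xi$ may all depend on $n$.

\section{Posterior Consistency}
\label{sec:consistency}

Let $\mu=\E y$ and $H=X^\top\operatorname{diag}(b''(\theta_i))X$, and let $\|\cdot\|$ be the Euclidean norm. A vector is \emph{sparse} if it has at most $m$ nonzero coordinates outside $t$. We keep the labels of FUA and list the parts of their conditions that we use. Throughout, $K$ is a constant.
\begin{description}
\item[C1] \textit{Family.} $\E e^{u(y_i-\mu_i)}\le e^{K^2u^2}$ for all $i$ and $|u|\le1/K$.
\item[C2] \textit{Design.} $|x_{ij}|\le K$, $|q(\beta^*)|\le Kn$ and, for sparse $h$,
\[
h^\top Hh\ge n\|h\|^2/K,\qquad \|Xh\|^2\le Kn\|h\|^2,\qquad |(\xi-\mu)^\top Xh|\le Kn\|h\| .
\]
\item[C3] \textit{Signal.} $\bmin\ge\sqrt s\,w/K$, where $w^2=(\log p)^\omega/n^\gamma$.
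\item[C4] \textit{Growth.} $\log p=O(n^\phi)$ and $m=O(\min\{w^{-2\delta},(\log p)^{\delta'}\})$. Here $\delta,\delta'\in(0,1)$, $\varpi\in(1/2,2]$, $\omega=2/\varpi$ and $0<\phi\omega<\gamma<\min\{2-1/\varpi,\,1+\phi\omega\}$.
\end{description}
Put $\ell=\log(np)$ and $\rho=\min\{\bmin,m^{-1/2}\}$. We add two conditions.
\begin{description}
\item[C5] \textit{Hyperparameters.} (a) $a^2n\ell\to0$ and $an+s\log(1/a)=o(n\rho^2)$.\\
(b) $q(\beta)\le Kn-\|\beta\|_1$ for $\beta\in\R^t$.
\item[C6] \textit{Model size.} $m\ell=o(n\rho^2)$.
\end{description}

\begin{theorem}[Consistency of variable selection]
\label{thm:main}
Under C1--C6, $\Pi(t\mid y)\to1$ in probability. More precisely,
\[
1-\Pi(t\mid y)=O_P(\eta),\qquad \eta=(1+s+an)\sqrt{\ell/n}\longrightarrow0 .
\]
\end{theorem}

\begin{corollary}[In terms of the rates of FUA]
\label{cor:rates}
Conditions C1--C5 imply the conclusion of Theorem~\ref{thm:main} whenever
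\begin{equation}
\label{eq:star}
m\log(np)=o\big(n^{1-\gamma}(\log p)^\omega\big).
\end{equation}
This is automatic if $\varpi\le1$, and also if $\gamma<1$ and $p\le n^K$.
\end{corollary}

\begin{proof}
By C4, $w\to0$ and $mw^2\to0$. With C3 this gives $w=O(\rho)$, so \eqref{eq:star} implies C6. If $\varpi\le1$, then $\gamma<1$ and $\omega\ge2$, while $m\ell=O((\log p)^2\log n)$. If $p\le n^K$, then $m\ell=O((\log n)^2)$.
\end{proof}

\begin{remark}[Conditions C1--C4]
Condition C1 is subexponentiality in the sense of Definition~2 of FUA. Their eigenvalue condition is printed for all model sizes up to $p$, which would force $p\le n$. We require it only on the sets $k\cup t$ with $|k|\le m$, so both the printed and the intended versions are covered. We do not need their bound $\Lambda_m<4\lambda$ on the ratio of eigenvalues, their further bound on $\delta$, or any assumption on maximum likelihood estimators.
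\end{remark}

\begin{remark}[Condition C5]
FUA state no condition on $a_0$ in their Theorem~1, but the proof of their Theorem~12 uses $a_0=O(1/n)$. Under C6, part (a) holds for every $a$ between $(np)^{-K}$ and $K/n$.

Part (b) says that the prior of the true model is proper uniformly in $n$. It holds for large $n$ if the $\xi_i$ stay in a compact subset of the interior of the range of $b'$, a uniform version of the condition of \citet{DY}. Indeed, then $\xi_i\theta-b(\theta)\le C-c|\theta|$ for some $c,C>0$, and on $\R^t$ we have $\|X\beta\|_1\ge\|X\beta\|^2/\|X\beta\|_\infty\ge c(n/s)\|\beta\|_1$.
\end{remark}

\begin{theorem}[Almost sure consistency]
\label{thm:as}
Assume C1--C6. Suppose that $\beta^*$ is fixed, that $X$ is the upper left $n\times p$ corner of one infinite array, and that $y$ consists of the first $n$ terms of one sequence. If $a=O(n^{-1/2-\sigma})$ and $\log p=O(n^\kappa)$ with $0<(s+3)\kappa<\sigma\le1/2$, then $\Pi(t\mid y)\to1$ almost surely.
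\end{theorem}

The last hypothesis holds whenever $a=O(1/n)$ and $p\le n^K$, and so in particular for $a=O(1/n)$ under the eigenvalue condition as printed by FUA.

\begin{remark}[What is not covered]
We do not claim that every individual sequence violating C5 or C6 is inconsistent. For instance, C6 requires $m^2\log p=o(n)$ however strong the signal is. This restriction is unnecessary in the Gaussian family (Remark~\ref{rem:gauss}), and we have not removed it for other families. The proof of FUA has a corresponding hypothesis: their Lemma~6 assumes that the variances are asymptotically constant on balls of radius of order $\sqrt{m\log p/n}$, which for Poisson regression forces $m^2\log p=o(n)$. We also leave open almost sure convergence for nested designs outside the range of Theorem~\ref{thm:as}.
\end{remark}

\section{Counterexamples}
\label{sec:examples}

The models of this section also satisfy the conditions of FUA that we omitted, with the eigenvalue bounds read over sets of size at most $2m$. In the Poisson examples, as always in that family, the maximum likelihood estimator exists only with probability tending to one.

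\subsection{Growth rates}

\begin{proposition}[Necessity of the added rate inequality]
\label{prop:sharp}
Let $p$ and $m$ satisfy C4 with $\log p\asymp n^\phi$ and $m\log p=o(n)$. If \eqref{eq:star} fails, there is a Gaussian model satisfying C1--C5, with $s=1$, $\xi=0$ and $a=1/n$, such that $\Pi(t\mid y)\to0$ in probability along a subsequence.
\end{proposition}

The proof is in Section~\ref{app:sharp}. It constructs many models made of $m$ inactive covariates which together imitate the single active one. The proposition applies, for example, to the exponents $\varpi=2$, $\phi=1/2$ and $\gamma$ close to $3/2$ proposed in Remark~10 of FUA.

\subsection{Mode of convergence and hyperparameters}

In both examples $p=m=2$ and the first column of $X$ is the vector of ones.

\begin{example}[C1--C6 do not give almost sure convergence]
\label{ex:as}
Let $y_1,y_2,\dots$ be independent $N(1,1)$, so that $\beta^*=(1,0)$, and take $\xi=0$ and $a=1/n$. There are $2^{j-1}-1$ mutually orthogonal Walsh vectors with sum zero supported on the indices in $(2^{j-1},2^j]$. As $n$ runs through $[2^j,2^{j+1})$, let the second column cycle through them, rescaled to length $\sqrt n$. Then $|x_{ij}|\le2$, $X^\top X=nI$ and
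\[
\frac{\Pi(\{1,2\}\mid y)}{\Pi(t\mid y)}=\frac{\alpha}{2\sqrt{n+1}}\exp\Big\{\frac{nG_n^2}{2n+2}\Big\},\qquad G_n=\frac{(X^\top y)_2}{\sqrt n}\sim N(0,1).
\]
This exceeds $\alpha/2$ with probability at least $c(n\log n)^{-1/2}$. Distinct Walsh vectors give independent $G_n$, and the corresponding probabilities have an infinite sum. By the second Borel--Cantelli lemma, almost surely $\Pi(t\mid y)\le2/(2+\alpha)$ infinitely often.
\end{example}

\begin{example}[C5 cannot be omitted]
(i) \emph{$a$ too small} \citep{Bartlett}. In Example~\ref{ex:as} with general $a$, the odds of the empty model against $t$ are $(2/\alpha)(1+1/a)^{1/2}\exp\{-n\bar y^2/(2+2a)\}$. They diverge if $a=e^{-n^2}$. They also diverge for any $a\to0$ if $\beta_1^*$ is changed to $n^{-5/8}$, which C3 permits with $\gamma=5/4$. So C6 cannot be omitted for bounded $p$ either.

(ii) \emph{A nearly improper prior.} Take Poisson responses, $n$ even, and a second column of alternating signs. Let $\beta^*=(-1/2,0)$, $a=1/n$ and $\xi_i=e^{-n^2}$. Then $\pi_t(\beta)=\exp(\xi_1\beta-e^\beta)/\Gamma(\xi_1)\le2e^{-n^2}$. The integral in \eqref{eq:post} is $O_P(e^{-n^2})$ for $t$ and $e^{-O_P(n)}$ for the empty model, so $\Pi(t\mid y)\to0$.

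(iii) \emph{$a$ too large.} In the same Poisson design let $\beta^*=(0,1/4)$, $\xi_i=1$ and $a=n^{-1/3}$. With $\gamma=1/4$ this meets the requirement $a=o(w^2)$ in the supplement of FUA. If $\bar y_\pm$ are the two group means, the posterior mode of the full model has intercept
\[
\tfrac12\log\frac{(\bar y_++a)(\bar y_-+a)}{(1+a)^2}=a\,(\cosh\tfrac14-1)+o_P(a).
\]
The peak of its posterior kernel thus exceeds that of $t$ by a factor of at least $e^{cna^2}$, while the two prior kernels have equal peaks. All four kernels are log-concave, with curvature of order $n$ or $an$ near their modes, so their integrals equal their peaks up to powers of $n$. Again $\Pi(t\mid y)\to0$ in probability.
\end{example}

\section{Conclusion}

Once its statement is corrected, the consistency theorem of FUA follows from convexity and a first-moment bound. The argument also explains the role of the prior. The odds $\alpha/p$ offset the number of over-fitted models, and each superfluous covariate then costs a factor of order $\eta$. Because there is no further penalty on size, the signal must be large relative to the largest model allowed.

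\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\paragraph{Preliminaries.}
The positive constants $c,C$ may change from line to line and do not depend on $n$ or on the model. All statements are for large $n$. From C3, C4 and C6 we use only
\begin{equation}
\label{eq:rates}
s\le m\le C\log p\le C\ell,\qquad m^2\ell=o(n),\qquad m\ell=o(n\rho^2).
\end{equation}
With C5(a), these give $\eta\to0$. Define
\[
S=X^\top(y-\mu),\qquad D(h)=\sum_i\{b(\theta_i+x_i^\top h)-b(\theta_i)-\mu_ix_i^\top h\},
\]
\[
f(h)=a\{q(\beta^*)-q(\beta^*+h)\}=a\{D(h)-(\xi-\mu)^\top Xh\}.
\]
Both $D$ and $f$ are convex. Moreover $L(h)=\exp\{S^\top h-D(h)\}$, and $\E L(h)\le1$ for every non-random $h$.

\paragraph{Model subsets.}
Let $\mathcal M_1$ consist of the candidate models $k\supsetneq t$, and $\mathcal M_2$ of those with $k\not\supseteq t$. We bound the sum of $\PR(k)=\Pi(k\mid y)/\Pi(t\mid y)$ over each class. For $k\supseteq t$ write $d=|k\setminus t|$. Then
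\begin{equation}
\label{eq:PR}
\PR(k)=\Big(\frac\alpha p\Big)^d\frac{Z_t}{Z_k}\,\frac{N_k}{N_t},\qquad Z_k=\int_{\R^k}e^{-f},\qquad N_k=\int_{\R^k}Le^{-f}.
\end{equation}

\subsection{Preliminary results}

\begin{lemma}
\label{lem:local}
The functions $b''$ and $b'''$ are bounded by $C$ within distance $1/(2K)$ of every $\theta_i$. There is $r>0$ such that, for sparse $h$,
\begin{align}
cn\|h\|^2\le D(h)&\le Cn\|h\|^2, & f(h)&\le Can\|h\|\qquad\text{if }\|h\|_1\le r, \label{eq:local}\\
D(h)&\ge cn\|h\|\min\{\|h\|,m^{-1/2}\}, & f(h)&\ge-Kan\|h\| . \label{eq:global}
\end{align}
\end{lemma}

\begin{proof}
Put $\varepsilon_i=y_i-\mu_i$. The law with parameter $\theta_i+u$ has density $e^{u\varepsilon_i}/\E e^{u\varepsilon_i}\le e^{u\varepsilon_i}$ with respect to the true one. Since $\E e^{|\varepsilon_i|/K}\le2e$, the third absolute moment of $\varepsilon_i$ under this law is bounded for $|u|\le1/(2K)$. This bounds $b''$ and $b'''$, which are its second and third central moments. Hence, for $\|g\|_1\le r\le1/(2K^2)$,
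\begin{equation}
\label{eq:hess}
|h^\top\nabla^2D(g)h-h^\top Hh|\le C\|Xg\|_\infty\|Xh\|^2\le Crn\|h\|^2 .
\end{equation}
For small $r$, Taylor's formula and C2 give \eqref{eq:local}. In particular \eqref{eq:local} holds for $\|h\|\le r/\sqrt{2m}$. Convexity along rays from $0$ then gives the first bound in \eqref{eq:global}. The second follows from $D\ge0$ and C2.
\end{proof}

\begin{lemma}
\label{lem:prior}
Let $Q=[-n^{-1/2},n^{-1/2}]^t$. Then $\int_QL$ and $N_t$ are at least $(c/n)^{s/2}$. Moreover,
\[
Z_t\le e^{Can}(2/a)^s,\qquad Z_t/Z_k\le d!\,\{C(1+s+an)\}^d\quad(k\in\mathcal M_1).
\]
\end{lemma}

\begin{proof}
On $Q$ we have $D\le Cs$ and $f\le Cs$, and $S^\top h$ averages to zero. Jensen's inequality gives the first claim.

By C5(b) and C2, $f(h)\ge a\|\beta^*+h\|_1-Can$ on $\R^t$, which gives the bound on $Z_t$. Now put $\zeta=1/\{2(1+s+an)\}$. For $h\in\R^t$ and $u\in\R^{k\setminus t}$ with $\|u\|_1\le r$, we have $f(h)\ge-Can$ and $f(u)\le Can$. Therefore
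\[
f((1-\zeta)h+\zeta u)\le(1-\zeta)f(h)+\zeta f(u)\le f(h)+C .
\]
Integrating over $h$ and $u$ yields $Z_k\ge e^{-C}(1-\zeta)^s\zeta^d\,Z_t\,(2r)^d/d!$, and $(1-\zeta)^s\ge1/2$.
\end{proof}

\paragraph{The score.}
By C1 and C2, $\E e^{\pm uS_j}\le e^{K^4nu^2}$ for $u=\sqrt{\ell/n}$. Chernoff's bound and a union bound give
\begin{equation}
\label{eq:chernoff}
P\big(\|S\|_\infty>(K^4+3)\sqrt{n\ell}\,\big)\le2pe^{-3\ell}\le2n^{-3}.
\end{equation}
Also $\E\|S_t\|^2\le Cns$. Given $\vartheta>0$, we can therefore fix $C$ so that the event
\[
\mathcal E=\{\|S\|_\infty\le C\sqrt{n\ell},\ \|S_t\|^2\le Cns\}
\]
has probability at least $1-\vartheta$. From now on constants may depend on $\vartheta$. Since $s\le C\ell$, on $\mathcal E$ we have, for every $d\ge1$,
\begin{equation}
\label{eq:score}
S^\top h\le C\sqrt{nd\ell}\,\|h\|\quad\text{if $h$ has at most $d$ nonzero coordinates outside $t$.}
\end{equation}

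\subsection{Over-fitted models}

Fix $k\in\mathcal M_1$ and put $R=M\sqrt{d\ell/n}$, with $M$ a large constant. By \eqref{eq:rates}, $\sqrt m\,R\to0$ uniformly in $k$. On $\mathcal E$, for $h\in\R^k$ with $\|h\|>R$, \eqref{eq:global} and \eqref{eq:score} give
\[
\log L(h)-f(h)\le-(cM-C)\sqrt{nd\ell}\,\|h\|\le-cM\sqrt n\,\|h\|_1 ,
\]
where we used $\|h\|_1\le\sqrt m\,\|h\|\le C\sqrt\ell\,\|h\|$. By Lemma~\ref{lem:prior} we can fix $M$ so large that $R\ge\sqrt{s/n}$ and
\begin{equation}
\label{eq:tail}
\int_{h\in\R^k,\ \|h\|>R}Le^{-f}\le\Big(\frac C{M\sqrt n}\Big)^{s+d}\le n^{-d/2}N_t\qquad\text{on }\mathcal E .
\end{equation}

For $u\in\R^{k\setminus t}$ with $\|u\|\le R$, let $\bar u$ minimize $D$ over $u+\R^t$. This is the least favourable parameter with superfluous part $u$, and it does not depend on the data. By \eqref{eq:local} and \eqref{eq:global}, any point of $u+\R^t$ where $D\le D(u)$ has norm at most $CR$. There $D$ is smooth and strictly convex, by \eqref{eq:hess}. So $\bar u$ exists, is unique, is continuous in $u$, and satisfies
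\begin{equation}
\label{eq:foc}
\|\bar u\|\le CR,\qquad v^\top\nabla D(\bar u)=0\quad(v\in\R^t).
\end{equation}
Put $\Delta_k=\sup_{\|u\|\le R}\|X\bar u\|_\infty$. Then $\Delta_k\le C\sqrt{s+d}\,R\le Cm\sqrt{\ell/n}\to0$.

\begin{lemma}[First moment]
\label{lem:key}
$\E[\mathbf 1_{\mathcal E}\,N_k/N_t]\le(C\ell/n)^{d/2}e^{Cs\Delta_k}$.
\end{lemma}

\begin{proof}
Every $h\in\R^k$ with $\|h\|\le R$ can be written $\bar u+v$, where $u$ is its part outside $t$ and $v$ lies in $B=\{v\in\R^t:\|v\|\le CR\}$. We may assume $B\supset Q$. By \eqref{eq:foc}, Taylor's formula and the bound on $b'''$,
\begin{align*}
D(\bar u+v)-D(\bar u)&=\sum_i(x_i^\top v)^2\int_0^1(1-x)\,b''(\theta_i+x_i^\top\bar u+x\,x_i^\top v)\,dx\\
&\ge D(v)-C\Delta_kn\|v\|^2 .
\end{align*}
Thus $L(\bar u+v)\le L(\bar u)L(v)e^{C\Delta_kn\|v\|^2}$. At all the points involved, $|f|\le CanR\le d$ by C5(a). Fubini's theorem gives
\begin{equation}
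\label{eq:factor}
\int_{h\in\R^k,\ \|h\|\le R}Le^{-f}\le e^d\int_{\|u\|\le R}L(\bar u)\,du\ \int_BL(v)e^{C\Delta_kn\|v\|^2}dv .
\end{equation}

We compare the last integral with $N_t$. Let $c_0$ be the lower constant in \eqref{eq:local}. On $\mathcal E$, by Lemma~\ref{lem:prior},
\[
\int_BL(v)e^{c_0n\|v\|^2/2}dv\le\int_{\R^t}e^{S^\top v-c_0n\|v\|^2/2}dv\le(C/n)^{s/2}\le C^s\int_BL .
\]
Apply Jensen's inequality to the concave power $2C\Delta_k/c_0\le1$, under the probability measure proportional to $L$ on $B$. It shows that the last integral in \eqref{eq:factor} is at most $e^{Cs\Delta_k}\int_BL\le e^{Cs\Delta_k+d}N_t$. Together with \eqref{eq:tail},
\[
\frac{N_k}{N_t}\le n^{-d/2}+e^{2d+Cs\Delta_k}\int_{\|u\|\le R}L(\bar u)\,du\qquad\text{on }\mathcal E .
\]
Since $\bar u$ is non-random, the expectation of this integral is at most the volume of the ball, which is at most $(2\pi eR^2/d)^{d/2}=(C\ell/n)^{d/2}$.
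\end{proof}

There are at most $p^d/d!$ models with a given $d$, and $s\Delta_k\le Cd\sqrt{s^3\ell/n}$. The next lemma is therefore immediate if $s^3\ell=O(n)$, and in particular if $\beta^*$ is fixed. Its proof is needed only for larger true models.

\begin{lemma}
\label{lem:count}
For any constant $C_0$, $\ \sum_{k\in\mathcal M_1:\,|k\setminus t|=d}e^{C_0s\Delta_k}\le(Cp)^d/d!$.
\end{lemma}

\begin{proof}
If $p\le n^4$ then $s^3\ell=O((\log n)^4)$, so assume $p>n^4$. Let $z_i\in\R^t$ be such that $x_i-Hz_i$ vanishes on $t$. By C2, $\|z_i\|\le C\sqrt s/n$. Any $m$ coordinates of $Hz_i$ therefore have Euclidean norm at most $Cn\|z_i\|\le C_1\sqrt m$, and fewer than $m$ coordinates exceed $C_1$ in absolute value. Call $j$ \emph{exceptional} if $|(Hz_i)_j|>C_1$ for some $i$. There are at most $nm\le\sqrt p$ such indices.

At most $p^{d-1/2}/(d-1)!$ models have an exceptional index in $k\setminus t$. For each of them $e^{C_0s\Delta_k}\le\sqrt p$, because $s\le C\log p$ and $\Delta_k\to0$. Together they contribute at most $d\,p^d/d!$.

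Consider any other model. We have $\nabla D(\bar u)=H\bar u+X^\top g$ with $|g_i|\le C(x_i^\top\bar u)^2$, so that $\|g\|\le C\Delta_k\sqrt n\,R$. By \eqref{eq:foc}, $z_i^\top H\bar u=-(Xz_i)^\top g$. Hence
\[
|x_i^\top\bar u|=|(x_i-Hz_i)^\top u-(Xz_i)^\top g|\le C\sqrt d\,R+C\sqrt s\,R\,\Delta_k .
\]
As $\sqrt s\,R\to0$, this gives $\Delta_k\le C\sqrt d\,R$. So $C_0s\Delta_k\le Cds\sqrt{\ell/n}\le d$, and these models contribute at most $(ep)^d/d!$.
\end{proof}

Inserting Lemmas~\ref{lem:prior}, \ref{lem:key} and \ref{lem:count} into \eqref{eq:PR}, we obtain
\begin{equation}
\label{eq:over}
\E\Big[\mathbf 1_{\mathcal E}\sum_{k\in\mathcal M_1}\PR(k)\Big]\le\sum_{d\ge1}\big\{C(1+s+an)\sqrt{\ell/n}\big\}^d\le C\eta .
\end{equation}

\subsection{Models that omit a true covariate}

If $k\in\mathcal M_2$ and $\beta\in\R^k$, then $h=\beta-\beta^*$ is sparse and $\|h\|\ge\bmin\ge\rho$. On $\mathcal E$, \eqref{eq:global}, \eqref{eq:score} and C6 give
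\[
\log L(h)\le(C\sqrt{nm\ell}-cn\rho)\|h\|\le-cn\rho^2 .
\]
Each $\pi_k$ has mass one and $\sum_k(\alpha/p)^{|k|}\le e^\alpha$. The weights \eqref{eq:post} of $\mathcal M_2$ therefore sum to at most $e^{\alpha-cn\rho^2}$. By Lemma~\ref{lem:prior}, C5(a) and C6, the weight of $t$ is
\[
(\alpha/p)^sN_t/Z_t\ge\exp\{-Cs\ell-Can-s\log(1/a)\}=e^{-o(n\rho^2)} .
\]
Consequently
\begin{equation}
\label{eq:under}
\sum_{k\in\mathcal M_2}\PR(k)\le e^{-cn\rho^2}\le1/n\qquad\text{on }\mathcal E .
\end{equation}
Finally, $1-\Pi(t\mid y)\le\sum_{k\ne t}\PR(k)$. Since $\vartheta$ was arbitrary, \eqref{eq:over}, \eqref{eq:under} and Markov's inequality prove Theorem~\ref{thm:main}. \qed

\begin{remark}[Gaussian family]
\label{rem:gauss}
For quadratic $b$, Theorem~\ref{thm:main} holds with $\rho=\min\{\bmin,1\}$. The bounds on $D$ in \eqref{eq:local} then hold for all sparse $h$, and the bound on $f$ for $\|h\|\le1$. Lemma~\ref{lem:key} holds with $0$ in place of $\Delta_k$, so Lemma~\ref{lem:count} is not needed. The only remaining use of $m^2\ell=o(n)$ was to get $s^2\ell=o(n)$. But now $q(\beta^*)=(\xi-\mu)^\top X\beta^*+\beta^{*\top}H\beta^*/2$, so C2 forces $s\bmin^2\le\|\beta^*\|^2\le C$. Then C6 gives $sm\ell=o(n)$.
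\end{remark}

\section{Proof of Theorem \ref{thm:as}}

Since $s$ is fixed, \eqref{eq:chernoff} and the Borel--Cantelli lemma show that almost surely \eqref{eq:score} holds for all large $n$. The bounds \eqref{eq:tail} and \eqref{eq:under} used $\mathcal E$ only through \eqref{eq:score}. It remains to treat the part $V_n$ of $\sum_{k\in\mathcal M_1}\PR(k)$ that comes from the balls $\|h\|\le R$.

Let $N\le n<2N$, and write $L_n$ for $L$. We have $d!\le m^d\le(CN^\kappa)^d$, $R\le CN^{\kappa-1/2}$, and $1/p\le1/j$ for $j\in k$. By Lemma~\ref{lem:prior},
\[
V_n\le U_n:=CN^{s/2}\sum_k\ \prod_{j\in k\setminus t}\frac{CN^{\kappa+1/2-\sigma}}{j}\int_{h\in\R^k,\ \|h\|_\infty\le CN^{\kappa-1/2}}L_n(h)\,dh ,
\]
where $k$ runs over all strict supersets of $t$ with indices at most $\exp(CN^\kappa)$. For fixed $N$, $U_n$ is a fixed mixture of likelihood ratios, and hence a nonnegative supermartingale in $n$. Its mean is at most
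\[
CN^{s\kappa}\Big\{\prod_{j\le\exp(CN^\kappa)}\big(1+CN^{2\kappa-\sigma}/j\big)-1\Big\}\le CN^{(s+3)\kappa-\sigma}.
\]
Ville's maximal inequality gives $P(\max_{N\le n<2N}U_n>x)\le\E U_N/x$ for $x>0$. These probabilities are summable over $N=2^i$, so $V_n\to0$ almost surely. \qed

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}

Work along a subsequence on which $nw^2\le Cm\log p$. By C4, $mw^2\to0$ and $m\log n=o(\log p)$. In particular $nw^4=o(\log p)$. Put $u=c_1w/\sqrt m$, with $c_1>0$ so small that $24nu^2\le\log p$. Note that $mu\to0$.

\paragraph{The model.}
Let $z_{ij}$ be independent uniform signs, and set
\[
x_{i1}=1,\qquad x_{ij}=z_{ij}+\frac1{10\sqrt m}\quad(j\ge2),\qquad y_i=\frac{c_1w}{10}+\varepsilon_i ,
\]
with independent standard normal $\varepsilon_i$. Thus $t=\{1\}$.

We use Theorem~5.2 of \citet{BDDW}: with probability tending to one, an $n\times p$ matrix $W$ of independent signs satisfies $0.9\le\|Wh\|^2/(n\|h\|^2)\le1.1$ for all $h\ne0$ with at most $cn/\log p$ nonzero entries. Changing the signs of rows, we may take $W$ to have first column one and other entries $z_{ij}$. If $h$ has at most $2m$ nonzero entries, then $Xh=Wh'$, where $h'$ differs from $h$ only in its first entry, by at most $0.15\|h\|$. So $0.6\le\|Xh\|^2/(n\|h\|^2)\le1.5$. On this event C1--C5 hold.

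For each $m$-subset $k$ of $\{2,\dots,p\}$, let $\beta_k$ equal $u$ on $k$ and $0$ elsewhere. Then $x_i^\top(\beta_k-\beta^*)=T_{ik}:=u\sum_{j\in k}z_{ij}$, and the likelihood ratio of $\beta_k$ is $L_k=\prod_i\exp(\varepsilon_iT_{ik}-T_{ik}^2/2)$. Let $\bar L$ be the average of the $L_k$. Condition on $\varepsilon$, on the event
\[
\big|\|\varepsilon\|^2-n\big|\le\sqrt{n\log p},\qquad \sum_i\varepsilon_i^4\le4n ,
\]
whose probability tends to one. Write $\E'$ for expectation over the signs.

\paragraph{First moment.}
Tilting by $e^{\varepsilon_iT_{ik}}$ leaves the signs of row $i$ independent, with mean $\tanh(u\varepsilon_i)$. Under the tilt, $T_{ik}^2$ has mean at most $mu^2+m^2u^4\varepsilon_i^2$. By Jensen's inequality and $\log\cosh x\ge x^2/2-x^4/12$,
\[
\log\E'L_k\ge\tfrac12mu^2(\|\varepsilon\|^2-n)-Cnm^2u^4\ge-C\big(\sqrt{nw^4\log p}+nw^4\big)=-o(\log p).
\]

\paragraph{Second moment.}
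Let $|k\cap k'|=\nu$, and let $G_i$ be the conditional mean of the $i$th factor of $L_k$ given the $\nu$ shared signs. Changing one sign changes $\log G_i$ by at most $2u(|\varepsilon_i|+1)$. We use the bounded differences inequality \citep{McD}: a function $F$ of $\nu$ independent variables, with differences at most $\lambda$, satisfies $\E e^{x(F-\E F)}\le e^{x^2\nu\lambda^2/8}$. With $x=2$ and Jensen's inequality,
\[
\frac{\E'L_kL_{k'}}{(\E'L_k)^2}=\prod_i\frac{\E'G_i^2}{(\E'G_i)^2}\le\exp\Big\{2\nu u^2\sum_i(|\varepsilon_i|+1)^2\Big\}\le e^{12nu^2\nu}\le p^{\nu/2}.
\]
A uniformly chosen $k'$ contains a given set $J$ with probability at most $(m/(p-1))^{|J|}$. The average of $p^{\nu/2}$ is therefore at most $(1+m\sqrt p/(p-1))^m\to1$. By Chebyshev's inequality, $\bar L\ge p^{-1/4}$ with probability tending to one.

\paragraph{Posterior odds.}
For $\xi=0$ and $a=1/n$, the Gaussian integral in \eqref{eq:post} equals
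\[
(n+1)^{-|k|/2}\max_{\beta\in\R^k}L(\beta-\beta^*)\,e^{-\|X\beta\|^2/(2n)} .
\]
For $t$ it is at most $e^{n\bar\varepsilon^2/2}=O_P(1)$. For the models above it is at least $\frac12(n+1)^{-m/2}L_k$, since $\|X\beta_k\|_\infty\le2mu\to0$. With probability tending to one, their odds against $t$ sum to at least
\[
\frac12\binom{p-1}{m}\Big(\frac\alpha p\Big)^{m-1}(n+1)^{-m/2}\,\bar L\,e^{-n\bar\varepsilon^2/2}\ge p^{3/4}e^{-Cm\log n}\longrightarrow\infty .
\]
By Fubini's theorem, the signs can be fixed for each $n$ so that the eigenvalue bounds hold and this probability still tends to one. \qed

\end{document}
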